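# LIST REPLICABLE BANDITS WITHOUT A HORIZON: AN EXACT CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bandit algorithm is $(\ell,\delta)$-list replicable (Chen et al., 2025) if, on every instance, its sequence of actions belongs to a list of $\ell$ sequences with probability at least $1-\delta$. Known algorithms are told the horizon, and their lists change with it. We ask when one finite list of *infinite* action sequences can serve for all time. For every compact class of bandit instances, we show that the least list size compatible with sublinear regret equals a topological invariant $\lambda$, the *layer number*. List size $\ell$ is achievable if $\ell>(1-\delta)\lambda$ and impossible if $\ell<(1-\delta)\lambda$.

For linear bandits, $\lambda$ is $d+1$ on a $d$-dimensional polytope and infinite on a Euclidean ball. It is at most $3$ or infinite in the plane, and it takes arbitrarily large finite values in $\mathbb R^3$. For $k$ Gaussian arms, $k$ infinite sequences suffice to come within a factor $1+\epsilon$ of the Lai–Robbins constant, for any $\epsilon>0$. If an algorithm attains that constant exactly, then on a topologically generic instance every infinite sequence has probability zero.

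## 1 INTRODUCTION

Adaptive experiments are hard to replicate, because a small change in early observations can change every later decision. Following Dixon et al. (2023), Chen et al. (2025) proposed to measure this by the number of *traces*, or action sequences, that a bandit algorithm is likely to produce on a fixed instance. They showed that low regret is compatible with lists whose size does not depend on the horizon $T$.

The lists themselves do depend on $T$, since the algorithms use $T$ to set their thresholds or batch lengths. Many deployed systems have no end date, and restarting with doubled horizons multiplies the list bound at every restart. We therefore ask: *when can an algorithm keep learning forever and still follow one of finitely many action sequences, and how many does it need?*

The difficulty is that an infinite trace with sublinear regret points to an exactly optimal action. At any finite time the learner knows the instance only approximately, so it may have to refine its choice infinitely often. Each refinement is a close call on some instances, and each close call can add a trace. The list stays bounded only if close calls cannot accumulate on one instance.

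We determine exactly when they can be kept apart. The answer depends on how the regions with a common optimal action fit together. It is not bounded in terms of the dimension, and it can be finite for uncountable action sets and infinite for countable ones.

## 2 PRELIMINARIES

Logarithms are natural unless a base is shown. A *continuum* is a nonempty compact connected set.

**Assumption 2.1.** *A bandit class consists of a compact metric space $\mathcal A$ of actions and a nonempty set $\Theta$ of continuous functions $\mathcal A\to\mathbb R$ that is compact in the supremum norm. On instance $\theta\in\Theta$, playing $a$ returns $\theta(a)$ plus independent $N(0,1)$ noise.*

Examples are $k$-armed bandits ($\Theta=[0,1]^k$), linear bandits and bounded Lipschitz bandits.

An *anytime* algorithm is a possibly randomized algorithm that receives no horizon. It induces a distribution $P_\theta$ on traces $\tau\in\mathcal A^{\mathbb N}$. Let $[\tau]_t$ be the set of traces that agree with $\tau$ for $t$ rounds. A *finite-time event* is a Borel set of traces determined by finitely many rounds. Pinsker's inequality gives:

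**(C)** For each $t$, the law of the first $t$ actions is continuous in $\theta$ in total variation.

Our upper bounds need only 1-sub-Gaussian noise. The lower bounds of Section 6 need only (C), which also holds for Bernoulli rewards. The characterization therefore also covers the $[0,1]$-valued rewards of Chen et al. (2025).

**Definition 2.2** (Regret). *Let $\Delta_\theta(a)=\max_{a'}\theta(a')-\theta(a)$ and $R_t=\sum_{s\le t}\Delta_\theta(a_s)$. An anytime algorithm is* no-regret *if $\mathbb E_\theta R_t=o(t)$ for every $\theta\in\Theta$.*

**Definition 2.3** (Anytime list replicability). *An anytime algorithm is $(\ell,\delta)$-list replicable if, for every $\theta$, some set of at most $\ell$ infinite traces has $P_\theta$-probability at least $1-\delta$.*

The next lemma shows that this is the same as requiring the definition of Chen et al. (2025) at every horizon. Its proof is in Appendix A.1.

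**Lemma 2.4.** *Let $M_\ell^t(\theta)$ be the largest total probability of at most $\ell$ prefixes of length $t$, and let $M_\ell(\theta)$ be that of at most $\ell$ infinite traces. Then $M^t_\ell(\theta)\downarrow M_\ell(\theta)$. Moreover, $p(\theta):=M_1(\theta)$ is upper semicontinuous.*

**Definition 2.5** (Layer number). *A set $S\subseteq\Theta$ is* unanimous *if one action is optimal for all $\theta\in S$. An* $n$-layering *is a chain of closed sets*
$$\emptyset=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_n=\Theta$$
*such that every continuum contained in a layer $Z_j\setminus Z_{j-1}$ is unanimous. The* layer number *$\lambda$ is the least such $n$, or $\infty$ if there is none.*

For any finite closed chain, define the *level* $m(\theta)=j$ on $Z_j\setminus Z_{j-1}$. Every $\theta$ has a neighborhood on which $m\ge m(\theta)$. This has two immediate consequences.

**Observation 2.6.**

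1. *Every nonempty set $U$ has a nonempty relatively open subset inside one layer, namely its points of largest level.*
2. *In a layering, every non-unanimous continuum contained in a small enough neighborhood of $\theta$ has a point of level greater than $m(\theta)$.*

**Example 2.7.** For $k$ arms, $\lambda=k$. Let $Z_j$ be the set of instances with at least $k+1-j$ optimal arms. The set of optimal arms is locally constant on each layer, so this is a $k$-layering.

Conversely, take any layering and an interior instance with $r\ge2$ optimal arms. The $r$ short segments that each lower one of these arms form a non-unanimous continuum. It contains a point of higher level that has at least $r-1$ optimal arms. Starting from $(\frac12,\dots,\frac12)$, we can thus raise the level $k-1$ times.

## 3 OUR CONTRIBUTIONS

Our main result is the following characterization.

**Theorem 3.1.** *Consider a bandit class with layer number $\lambda$, and let $\delta\in(0,1)$. A no-regret $(\ell,\delta)$-list replicable algorithm exists if $\ell>(1-\delta)\lambda$, and none exists if $\ell<(1-\delta)\lambda$. Moreover,*
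$$\sup_{\text{no-regret algorithms}}\ \inf_{\theta\in\Theta}\ p(\theta)=\frac1\lambda .$$

In particular, the optimal list size is exactly $\lambda$ whenever $\delta<1/\lambda$. Section 5 proves the upper bound. Section 6 proves the lower bound and also characterizes when lists can be finite without a uniform bound on their size.

In Section 7, we turn to sharp regret for $k$ arms. Any two of the following can be achieved together, but not all three: no knowledge of the horizon, bounded list size, and the Lai–Robbins constant. If the constant is relaxed by any factor $1+\epsilon$, all three hold with list size $k$.

In Section 8, we compute or bound $\lambda$ for linear bandits. For countable action sets in $\mathbb R^d$ of Cantor–Bendixson rank at most $n$, where $d\geq3$, its largest value lies between $(d-2)n+1$ and $dn+1$.

## 4 RELATED WORK

List replicability was introduced by Dixon et al. (2023) and Chase et al. (2023). The latter proved that, in PAC learning, the best guaranteed probability of a single output is the reciprocal of the optimal list size. Their conversion simulates the learner and keeps its frequent outputs. It does not directly apply to traces, since a likely prefix cannot be taken back and may have no likely continuation.

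Topological methods for learners with a single output were developed by Chase et al. (2024) and Blondal et al. (2026), who work with open covers. Chen et al. (2026) determine the sample cost of list replicable bias estimation, and Zhang et al. (2025) study PAC reinforcement learning.

The closest work is Chen et al. (2025). For a known horizon, it shows that list size $k$ is optimal for sublinear regret with $k$ arms. It also gives list size $2d+1$ with sublinear regret for every $d$-dimensional linear bandit. Our results show that no such bound in terms of $d$ survives without the horizon.

Bandits that replicate under a shared random seed (Impagliazzo et al., 2022) were studied by Esfandiari et al. (2023), Komiyama et al. (2024) and Deb & Banerjee (2026), with logarithmic or polylogarithmic instance-dependent regret. That notion allows each seed its own trace. To our knowledge, lists of infinite traces have not been studied before.

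Related invariants occur in other fields. Smale (1987) and Hertling (1996) bound the branching of computation trees by topological means, the latter through iterated sets of discontinuity. Luo & Schulte (2006) relate mind changes in inductive inference to a Cantor–Bendixson type rank, and Dembo & Peres (1994) give a topological criterion for eventually correct testing. The fact that admissible encodings of real numbers must be redundant (Brattka & Hertling, 2002) is a noiseless relative of our lower bound.

Our algorithms borrow two ideas. Separated thresholds appear in Algorithm 2 of Chen et al. (2025). Following a plan with a fallback on failure appears in Lattimore & Szepesvári (2017).

## 5 STRUCTURED BANDITS: UPPER BOUND

### 5.1 A $(\lambda,\delta)$-LIST REPLICABLE ALGORITHM

Fix a layering with $n=\lambda<\infty$ layers. Minimality gives $Z_1\ne\emptyset$. Let $g_j(\theta)=\operatorname{dist}(\theta,Z_j)$.

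The algorithm acts as if $\theta\in Z_j$ until a test shows that $g_j(\theta)>0$, and then advances to $j+1$. Every test in the whole decision tree has its own threshold, so each number $g_j(\theta)$ can make only one test a close call. We need two lemmas, proved in Appendix A.2.

**Lemma 5.1.** *There are fixed actions for the rounds $1,4,9,\dots$, estimators $\hat\theta_t\in\Theta$ that use only those rounds up to time $t$, and numbers $\rho_t\to0$, such that for all $\theta$ and $t$,*
$$\Pr\nolimits_\theta\big(\|\hat\theta_t-\theta\|>\rho_t\big)\le\frac{\delta}{t(t+1)}.$$

**Lemma 5.2.** *Let $Q,Z\subseteq\Theta$ be compact with $Z\neq\emptyset$, and suppose that every continuum in $Q\cap Z$ is unanimous. For every $\epsilon>0$ there is $u>0$ such that $\{\theta\in Q:\operatorname{dist}(\theta,Z)\le u\}$ is a finite, possibly empty, union of disjoint compact pieces. Each piece has an action whose gap is at most $\epsilon$ throughout the piece.*

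The nodes of the decision tree are the finite words $v$ over $\{\text{stay},\text{advance}\}$ with at most $n-1$ advances. Let $j(v)$ be one plus the number of advances. Each node has a compact set $Q_v$ disjoint from $Z_{j(v)-1}$, with $Q_v=\Theta$ at the root. Process the nodes in order of length as follows.

1. Apply Lemma 5.2 to $Q_v$ and $Z_{j(v)}$ with $\epsilon=1/(|v|+1)$. This gives a number $u$ and the pieces of $v$.
2. Choose $u_v>0$ with $3u_v\le u$ and $3u_v<u_w$ for all earlier nodes $w$. The intervals $[u_v,3u_v]$ are then pairwise disjoint.
3. Choose a time $t_v$, later than that of the parent, such that $\rho_{t_v}\le u_v$ and any two pieces of $v$ are more than $2\rho_{t_v}$ apart.
4. Give the stay child the set $Q_v$. Give the advance child, if there is one, the set $\{\theta\in Q_v:g_{j(v)}(\theta)\ge u_v\}$.

---

**Algorithm 1:** Anytime $(\lambda,\delta)$-List Replicable Algorithm

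Start at the root $v$, with a fixed arbitrary current action. For $t=1,2,\dots$:

1. If $t$ is a square, play the action given by Lemma 5.1. Otherwise play the current action.
2. If no $\theta'\in\Theta$ satisfies $\|\hat\theta_s-\theta'\|\le\rho_s$ for all $s\le t$, raise the *alarm*.
3. If the alarm has been raised, set the current action to a maximizer of $\hat\theta_t$.
4. Otherwise, if $t=t_v$:
   - If $g_{j(v)}(\hat\theta_t)>2u_v$, move to the advance child.
   - If not, adopt the action of the piece of $v$ nearest to $\hat\theta_t$, if $v$ has any pieces, and move to the stay child.

---

Since $g_n\equiv0$, the algorithm never tries to advance when $j(v)=n$.

### 5.2 ANALYSIS

**Theorem 5.3.** *Algorithm 1 is no-regret and $(\lambda,\delta)$-list replicable.*

*Proof.* Let $E$ be the event that $\|\hat\theta_t-\theta\|\le\rho_t$ for all $t$. It has probability at least $1-\delta$, and on $E$ there is no alarm. Each $g_j$ is 1-Lipschitz, so on $E$,
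$$\text{advance at }v\ \Rightarrow\ g_{j(v)}(\theta)>u_v,\qquad \text{stay at }v\ \Rightarrow\ g_{j(v)}(\theta)\le3u_v.\tag{1}$$
By induction, $\theta\in Q_v$ at every visited node. After a stay, $\theta$ lies in a piece of $v$, and by the choice of $t_v$ the algorithm selects that piece. Hence, for fixed $\theta$, the path through the tree determines the trace on $E$.

By (1), both moves are possible at $v$ only if $g_{j(v)}(\theta)\in[u_v,3u_v]$. For each $j<n$ this holds for at most one node with $j(v)=j$, and for $j=n$ it holds for none. A binary tree with at most $n-1$ branching nodes has at most $n$ infinite paths. This proves list replicability.

On $E$, every move after the last advance is a stay, and it installs an action of gap at most $1/(|v|+1)$. Square rounds have density zero, so $R_t=o(t)$ on $E$.

By Borel–Cantelli, $\hat\theta_t\to\theta$ almost surely. Thus $R_t=o(t)$ almost surely if the alarm is raised, because a maximizer of $\hat\theta_t$ has gap at most $2\|\hat\theta_t-\theta\|$. If it is never raised, compactness gives a $\theta'$ with $\|\hat\theta_t-\theta'\|\le\rho_t$ for all $t$. Then $\theta'=\theta$ almost surely, so $E$ holds.

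Therefore $R_t/t\to0$ almost surely, and bounded convergence gives $\mathbb E_\theta R_t=o(t)$. $\square$

## 6 STRUCTURED BANDITS: LOWER BOUND

We now extract a layering from an arbitrary algorithm. The level of an instance will count disjoint events that are fairly likely, but not likely enough to contain its most likely trace.

**Theorem 6.1.** *If a no-regret algorithm has $p(\theta)\ge\alpha>0$ for all $\theta\in\Theta$, then $\lambda\le1/\alpha$.*

The proof has two steps. The first makes no assumption on regret.

**Lemma 6.2.** *Let $X\subseteq\Theta$ be compact, and suppose that $p\ge\alpha>\frac1{n+1}$ on $X$. There is a closed chain $\emptyset=Z_0\subseteq\dots\subseteq Z_n=X$ with the following property. For every continuum $S$ inside a layer, some trace $\tau$ has $P_\theta(\tau)\ge\alpha$ for all $\theta\in S$.*

*Proof.* Put $\beta=\frac1{n+1}$. For $\theta\in X$, let $c(\theta)$ be the largest number of pairwise disjoint finite-time events whose $P_\theta$-probabilities all lie in the open interval $(\beta,\alpha)$.

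A trace of probability at least $\alpha$ belongs to none of these events. Hence $c(\theta)\beta+\alpha\le1$, which gives $c(\theta)\le n-1$. By (C), a family of events that works at $\theta$ also works at all nearby instances. So the sets $Z_j=\{\theta\in X:c(\theta)\le j-1\}$ are closed.

Let $S$ be a continuum on which $c$ is constant. Choose a trace $\tau$ that has probability at least $\alpha$ at some point of $S$. Define
$$F_t=\{\theta\in S:P_\theta([\tau]_t)\ge\alpha\},\qquad F=\bigcap_tF_t=\{\theta\in S:P_\theta(\tau)\ge\alpha\}.$$
The sets $F_t$ are compact and decreasing, and $F\ne\emptyset$. We show that $F=S$.

Fix $\theta\in F$ and a family of events attaining $c(\theta)$. None of them contains $\tau$. Since they are finite-time events, they are all disjoint from $[\tau]_t$ once $t$ exceeds some $t_\theta$. Their probabilities stay in $(\beta,\alpha)$ on an open neighborhood $U_\theta$ of $\theta$ in $S$. As $c$ is constant on $S$, the family cannot be enlarged at any point of $U_\theta$. Therefore
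$$P_{\theta'}([\tau]_t)\notin(\beta,\alpha)\qquad\text{for all }\theta'\in U_\theta\text{ and }t>t_\theta.$$

Finitely many of the $U_\theta$ cover $F$. Let $U$ be their union. By compactness, $F_t\subseteq U$ for all large $t$, and so for all large $t$,
$$F_t=\{\theta'\in U:P_{\theta'}([\tau]_t)>\beta\}.$$
Thus $F_t$ is open in $S$, as well as closed and nonempty. Connectedness gives $F_t=S$ for all large $t$, so $F=S$. $\square$

**Lemma 6.3.** *For a no-regret algorithm and any trace $\tau$, the set $\{\theta:P_\theta(\tau)>0\}$ is unanimous.*

*Proof.* Let $\nu$ be a weak limit point of the empirical distributions $\frac1t\sum_{s\le t}\delta_{\tau_s}$ on $\mathcal A$. If $P_\theta(\tau)>0$, then
$$\sum_{s\le t}\Delta_\theta(\tau_s)\le\frac{\mathbb E_\theta R_t}{P_\theta(\tau)}=o(t),$$
so $\int\Delta_\theta\,d\nu=0$. Since $\Delta_\theta$ is continuous and nonnegative, every action in the support of $\nu$ is optimal for every such $\theta$. $\square$

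*Proof of Theorem 6.1.* Apply Lemma 6.2 with $X=\Theta$ and $n=\lfloor1/\alpha\rfloor$. By Lemma 6.3, the resulting chain is a layering. $\square$

*Proof of Theorem 3.1.* An $(\ell,\delta)$-list replicable algorithm has $p\ge(1-\delta)/\ell$. If it is no-regret, Theorem 6.1 gives $\ell\ge(1-\delta)\lambda$.

Conversely, Theorem 5.3 covers $\ell\ge\lambda$. If $(1-\delta)\lambda<\ell<\lambda$, run Algorithm 1 with failure probability $\delta'$ and keep the $\ell$ most likely traces of its list. Their total probability is at least $(1-\delta')\ell/\lambda$, which exceeds $1-\delta$ for small $\delta'$. The same algorithm has $p\ge(1-\delta')/\lambda$. Together with Theorem 6.1, this proves the last assertion. $\square$

The same arguments apply when the list size may depend on the instance. The proof is in Appendix A.3.

**Theorem 6.4.** *The following are equivalent.*

1. *For every $\delta>0$, some no-regret algorithm has, on each instance, a finite set of traces of probability at least $1-\delta$.*
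2. *Some no-regret algorithm has $p(\theta)>0$ for all $\theta$.*
3. *Every nonempty closed $X\subseteq\Theta$ has a nonempty relatively open subset in which all continua are unanimous.*

**Remark 6.5.** Condition 3 holds when $\mathcal A$ is countable, by Baire's theorem applied to the closed sets $\{\theta\in X:\Delta_\theta(a)=0\}$.

It fails if $\Theta$ contains an arc with no unanimous subarc. In that case $\lambda=\infty$, and every no-regret algorithm has an instance on which all traces have probability zero. The arc $\theta_x(a)=1-|a-x|$ shows that this happens for both Lipschitz and concave bandits on $[0,1]$.

## 7 MULTI-ARM BANDITS: THE LAI–ROBBINS CONSTANT

Let $k\ge2$, and let $\mu\in[0,1]^k$ have gaps $\Delta_i$. Put $C^*(\mu)=\sum_{i:\Delta_i>0}2/\Delta_i$, and let $N_i(t)$ count the pulls of arm $i$ up to time $t$. An algorithm is *asymptotically optimal* if $\limsup_t\mathbb E_\mu R_t/\log t\le C^*(\mu)$ for all $\mu$. We use two published results.

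- An anytime version of UCB is asymptotically optimal (Lattimore & Szepesvári, 2020, Theorem 8.1).
- Suppose that $\mathbb E_\mu R_t=o(t^a)$ for all $\mu$ and all $a>0$. Then for every $\mu\in(0,1)^k$, suboptimal arm $i$ and $\xi>0$, the probability that $N_i(t)<(1-\xi)\,2\log t/\Delta_i^2$ tends to zero (Lai & Robbins, 1985, Theorem 2).

### 7.1 A $(k,\delta)$-LIST REPLICABLE ALGORITHM

The algorithm retires arms on a fine geometric scale. The time at which an arm is retired reveals its gap up to a factor close to one, and so fixes how often it is sampled afterwards. The threshold of each test rises with the number of tests survived so far, which makes different histories use different thresholds.

Fix $\eta\in(0,\frac14]$. Define
$$\gamma_b=(1+\eta)^{-b},\qquad e_b=\frac{\eta\gamma_b}{3kb},\qquad s_b=\Big\lceil\frac8{e_b^2}\log\frac{2k4^b}{\eta\delta}\Big\rceil,\qquad D_{b,c}=\gamma_b+(3c+2)e_b,$$
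$$w_b=\frac{2(1+\eta)}{(1-\eta)^2\gamma_b^2},\qquad n_b(s)=s_b+\lceil w_b\log(s/s_b)\rceil\quad(s\ge s_b).$$
Here $b\geq1$, except that $\gamma_b$ is defined for all integers. The $s_b$ are strictly increasing. Since $s_b\ge w_b$, the function $n_b$ grows by at most one per step. Let $\bar X_i(n)$ be the mean of the first $n$ rewards of arm $i$.

---

**Algorithm 2:** Anytime $(k,\delta)$-List Replicable Algorithm for MAB

Make all arms active and set $c\leftarrow0$. For sweeps $s=1,2,\dots$:

1. Go through the arms in order. Pull each active arm once. Pull a retired arm with label $b$ once if it has fewer than $n_b(s)$ samples.
2. Let $\hat\mu^*$ be the largest $\bar X_j(s)$ over active arms $j$.
3. If $s=s_b$ for some $b$, test each active arm $i$ in order. If $\hat\mu^*-\bar X_i(s)>D_{b,c}$, retire it with label $b$. Otherwise keep it and set $c\leftarrow c+1$.
4. If some retired arm $i$, with label $b$, has $\hat\mu^*-\bar X_i(n_b(s))<\gamma_b$, raise the alarm and run UCB from scratch forever.

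---

The empirical leader survives its test, so some arm is always active.

### 7.2 ANALYSIS

**Theorem 7.1.** *For every $\epsilon,\delta\in(0,1)$ and all small enough $\eta$, Algorithm 2 is $(k,\delta)$-list replicable and satisfies*
$$\limsup_{t\to\infty}\frac{\mathbb E_\mu R_t}{\log t}\le(1+\epsilon)C^*(\mu)\qquad\text{for all }\mu\in[0,1]^k.$$

*Proof.* Let $E_b$ be the event that $|\bar X_i(n)-\mu_i|\le e_b/2$ for all $i$ and all $n\ge s_b$. The maximal inequality for exponential supermartingales gives
$$\Pr(E_b^c)\le2ke^{-s_be_b^2/8}\le\eta\delta4^{-b}.$$
So $E=\bigcap_bE_b$ has probability at least $1-\eta\delta$.

On $E$, induction shows that optimal arms remain active and that every test satisfies
$$\text{retire}\ \Rightarrow\ \Delta_i>D_{b,c}-e_b,\qquad\text{keep}\ \Rightarrow\ \Delta_i\le D_{b,c}+e_b.\tag{2}$$
An arm with label $b$ then has $\Delta_i>\gamma_b+e_b$, so the alarm is never raised on $E$.

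Order the *slots* $(b,i)$ lexicographically. A *history* is the set of slots so far at which an arm was tested and kept, and $c$ is its size. Call a history *admissible* if all its tests satisfy (2).

We claim that, before each slot, the admissible histories are totally ordered by inclusion. Let $h\subsetneq h'$ be admissible before $(b,i)$, and suppose that $h$ can keep $i$. Then $i$ is also active in $h'$, and
$$\Delta_i\le D_{b,|h|}+e_b<D_{b,|h'|}-e_b.$$
So $h'$ must keep $i$. Thus every admissible extension of $h$ is contained in every admissible extension of $h'$. Two extensions of the same history are also nested, and the claim follows by induction.

A history has two admissible extensions at $(b,i)$ only if $\Delta_i\in(D_{b,c}-e_b,D_{b,c}+e_b]$. Since $0\le c<kb$, this interval lies in $(\gamma_b,\gamma_{b-1}]$. The intervals for different pairs $(b,c)$ are disjoint, so $\Delta_i$ determines $(b,c)$. By the claim, $c$ then determines the history.

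Hence each suboptimal arm causes at most one branching, and optimal arms cause none. There are at most $k$ admissible infinite histories, and on $E$ each determines the trace. The regret bound follows from the next lemma, proved in Appendix A.4. $\square$

**Lemma 7.2.** *There is a $K$, depending only on $k,\eta,\delta$ and a lower bound on the positive gaps, such that for all $t$,*
$$\mathbb E_\mu R_t\le\frac{(1+\eta)^8}{(1-\eta)^2}\,C^*(\mu)\log t+K+\eta\,\mathbb E_\mu R_t^{\rm UCB}.$$

**Corollary 7.3.** *If the horizon $T$ is given, asymptotic optimality is compatible with $(k,\delta)$-list replicability.*

*Proof.* Let $K_j$ be the constant of Lemma 7.2 for $\eta=1/j$ and positive gaps at least $1/j$. Use $\eta=1/j(T)$, where $j(T)\to\infty$ so slowly that $K_{j(T)}=o(\log T)$. $\square$

### 7.3 THE EXACT CONSTANT IS NOT ATTAINABLE

**Theorem 7.4.** *For every asymptotically optimal anytime algorithm, there is a dense $G_\delta$ set of instances $\mu\in[0,1]^k$ on which every trace has probability zero. In particular, the algorithm is not $(\ell,\delta)$-list replicable for any $\ell$ and any $\delta<1$.*

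*Proof.* Fix $\mu\in(0,1)^k$. For each suboptimal arm put $Y_i(t)=\Delta_iN_i(t)/\log t-2/\Delta_i$. The negative parts of the $Y_i(t)$ are bounded, and by the Lai–Robbins theorem their expectations tend to zero. Asymptotic optimality says that $\limsup_t\sum_i\mathbb EY_i(t)\le0$. Hence $\mathbb E|Y_i(t)|\to0$. Along any trace of positive probability we must therefore have
$$\frac{N_i(t)}{\log t}\to\frac2{\Delta_i^2}\qquad\text{for every suboptimal }i.\tag{3}$$

For $\alpha>0$, the set $\{p\ge\alpha\}$ is closed by Lemma 2.4. Suppose that it has nonempty interior. Then it contains a closed ball $X\subset(0,1)^k$ on which the same arm is uniquely optimal. By Lemma 6.2 and Observation 2.6(1), one trace has positive probability throughout a smaller ball. By (3), the gaps are constant on that ball, which is false.

So each set $\{p\ge1/j\}$ is closed and nowhere dense. Baire's theorem completes the proof. $\square$

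## 8 LINEAR BANDITS

Let $\mathcal A\subset\mathbb R^d$ be compact, with mean rewards $\langle a,\theta\rangle$ for $\|\theta\|_2\le1$. We may compute the layer number $\lambda(\mathcal A)$ on this unit ball. Indeed, a layering of the function class pulls back to the ball. Conversely, a layering of the ball restricts to the unit ball of $\operatorname{span}\mathcal A$, which is a copy of the class.

Let $\mathcal A^{(0)}=\mathcal A$, and let $\mathcal A^{(r+1)}$ be the set of limit points of $\mathcal A^{(r)}$. We say that $\mathcal A$ has *Cantor–Bendixson rank at most $n$* if $\mathcal A^{(n)}=\emptyset$.

**Theorem 8.1.**

1. *If $\operatorname{conv}\mathcal A$ is a polytope $P$, then $\lambda(\mathcal A)=\dim P+1$.*
2. *If $\mathcal A$ is the Euclidean unit ball and $d\ge2$, then $\lambda(\mathcal A)=\infty$.*
3. *If $d=2$, then $\lambda(\mathcal A)\le3$ or $\lambda(\mathcal A)=\infty$. For a subset of the unit circle, the first case holds exactly when the set contains no arc.*
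4. *If $\mathcal A$ has rank at most $n$, then $\lambda(\mathcal A)\le dn+1$.*
5. *For all $d\ge3$ and $n\ge1$, some $\mathcal A\subset\mathbb R^d$ of rank at most $n$ has $\lambda(\mathcal A)\ge(d-2)n+1$. Some countable compact $\mathcal A\subset\mathbb R^3$ has $\lambda(\mathcal A)=\infty$.*

The proof is in Appendix A.5. For example, three traces suffice when the actions form a Cantor subset of the circle, even one of positive length, whereas no finite number suffices for an arc.

The construction for part 5 stacks finite action sets over the points of a countable compact subset of the line. Each finite set lets us raise the level by $d-2$. Near a limit point there are other finite sets with finer ties, on which we can raise it again.

## 9 CONCLUSION

Without a horizon, the optimal list size of a bandit class is its layer number. For general classes, our upper bound guarantees only $o(t)$ regret and makes no claim of computational efficiency. It would be interesting to find the best regret rate for each list size $\ell\ge\lambda$. We have also left open the boundary case $\ell=(1-\delta)\lambda$ of Theorem 3.1.

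**Remark about UCB.** Chen et al. (2025) ask how UCB could be modified to become list replicable. By Theorem 7.4, no modification with bounded list size can remain both anytime and asymptotically optimal. The obstruction occurs even on instances whose means are all distinct. By Theorem 7.1, giving up an arbitrarily small fraction of the constant is enough.

## A APPENDIX

### A.1 PROOFS OF SECTION 2

*Proof of Lemma 2.4.* Clearly $M_\ell^t$ is non-increasing in $t$ and at least $M_\ell$. Fix $\theta$ and $\xi>0$. Call a prefix or a trace *heavy* if its probability is at least $\xi$. The heavy prefixes form a finitely branching tree. Call a heavy prefix *stray* if no heavy trace extends it.

Suppose that there are infinitely many stray prefixes. König's lemma gives a trace $\tau$ each of whose prefixes has a stray extension. Then $\tau$ is heavy, so it extends no stray prefix. It follows that $P_\theta([\tau]_t)\ge P_\theta(\tau)+\xi$ for all $t$, which contradicts continuity of measure.

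So for large $t$, each prefix of length $t$ either has probability below $\xi$ or belongs to one of the finitely many heavy traces. In the second case, for large $t$, its probability exceeds that of the trace by at most $\xi$. Hence $M^t_\ell\le M_\ell+\ell\xi$ for large $t$.

Finally, each $M_1^t$ is continuous by (C), so $p=\inf_tM_1^t$ is upper semicontinuous. $\square$

### A.2 PROOFS OF SECTION 5

*Proof of Lemma 5.1.* Let $b_1,b_2,\dots$ be dense in $\mathcal A$, with repetitions allowed. In round $r^2$, where $r$ is $2^{i-1}$ times an odd number, play $b_i$.

By time $t\ge16$, each $b_i$ with $i\le\frac14\log_2t$ has been played at least $\lfloor t^{1/4}\rfloor$ times. With probability at least $1-\delta/(t(t+1))$, all their empirical means have error at most
$$x_t=O\big(t^{-1/8}\sqrt{\log(t/\delta)}\big).$$
From a fixed finite $(1/t)$-net of $\Theta$, let $\hat\theta_t$ be the element with the least maximum deviation from these means. On the event above, $|\hat\theta_t-\theta|\le2x_t+1/t$ at these actions.

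By the Arzelà–Ascoli theorem, $\Theta$ is equicontinuous. So $\|\hat\theta_t-\theta\|\le2x_t+1/t+o(1)$ uniformly in $\theta$, and we take this bound as $\rho_t$. For $t<16$, take any fixed $\hat\theta_t\in\Theta$ and $\rho_t=\operatorname{diam}\Theta$. $\square$

*Proof of Lemma 5.2.* Let $K=Q\cap Z$. If $K$ is empty, so is the set in question for small $u$. Otherwise, each component $C$ of $K$ has a common optimal action $a$, so it lies in the open set $\{\theta:\Delta_\theta(a)<\epsilon/2\}$.

In a compact Hausdorff space, a component is the intersection of the clopen sets containing it (Engelking, 1989, Theorem 6.1.23). By compactness, some clopen subset of $K$ contains $C$ and lies in that open set. Take a finite subcover by such sets and remove overlaps. This partitions $K$ into compact sets $K_1,\dots,K_r$, each with an action of gap below $\epsilon/2$ on it.

For small $x\le\epsilon/4$, the closed $x$-neighborhoods of the $K_i$ are disjoint, and those actions have gap at most $\epsilon$ on them. As $u\downarrow0$, the compact sets $\{\theta\in Q:\operatorname{dist}(\theta,Z)\le u\}$ decrease to $K$. One of them is therefore covered by these neighborhoods, and its nonempty intersections with them are the pieces. $\square$

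### A.3 PROOFS OF SECTION 6

*Proof of Theorem 6.4.* Clearly 1 implies 2.

Assume 2, and let $X$ be closed and nonempty. By Lemma 2.4 and Baire's theorem, some closed set $X'=\{\theta\in X:p(\theta)\ge1/n\}$ contains a nonempty set $U$ that is open in $X$. Apply Lemma 6.2 to $X'$. By Observation 2.6(1), a nonempty open subset of $U$ lies in one layer. Its continua are unanimous by Lemma 6.3, which proves 3.

Assume 3. Put $X_0=\Theta$. Obtain $X_{\xi+1}$ from a nonempty $X_\xi$ by deleting a relatively open set given by 3, and take intersections at limit ordinals. These closed sets strictly decrease until they are empty.

By compactness, each nonempty compact $Q$ has a largest $\xi$ with $Q\cap X_\xi\ne\emptyset$. All continua in $Q\cap X_\xi$ are then unanimous. Run Algorithm 1 with no limit on the number of advances, using the set $X_\xi$ associated with $Q_v$ in place of $Z_{j(v)}$. Raise the alarm if $Q_v$ is empty, which cannot happen on $E$.

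Each advance strictly lowers $\xi$. So every path has finitely many advances, and the regret analysis is unchanged.

A *phase* starts at the root or just after an advance, and consists of the stays that follow. The set $X_\xi$ is fixed within a phase, so at most one of its nodes allows both moves on $E$. A phase can therefore end in at most two ways, or last forever in one way. The phases reachable on $E$ form a finitely branching tree with no infinite path. By König's lemma this tree is finite, and so is the set of traces possible on $E$. $\square$

### A.4 PROOFS OF SECTION 7

*Proof of Lemma 7.2.* View each arm as having an infinite reward sequence drawn in advance. The alarm has probability at most $\eta$, so the rounds after it contribute at most $\eta\,\mathbb E_\mu R_t^{\rm UCB}$.

Fix an optimal arm $i^*$. Call a sweep before the alarm *bad* if it begins with $i^*$ retired, and *good* otherwise. Below, implied constants depend on $k,\eta,\delta$. Since $(1+\eta)^2\le2$,
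$$\gamma_b^{-2}\le2^b,\qquad s_b=O(b^32^b),\qquad \eta^2\gamma_b^2s_b\ge72b^2.$$

**Bad sweeps.** Suppose that sweep $s+1$ is bad and that $i^*$ has label $b$, so $s\ge s_b$. No alarm was raised in sweep $s$, so some arm $j$ has $\bar X_j(s)-\bar X_{i^*}(n_b(s))\ge\gamma_b$. Since $\mu_j\le\mu_{i^*}$, either
$$\bar X_j(s)-\mu_j\ge\eta\gamma_b\qquad\text{or}\qquad\mu_{i^*}-\bar X_{i^*}(n_b(s))\ge(1-\eta)\gamma_b.$$
By the definition of $w_b$, this has probability at most
$$k\,e^{-s\eta^2\gamma_b^2/2}+e^{-s_b\gamma_b^2/4}\,(s/s_b)^{-1-\eta}.$$
The sum over $s\ge s_b$ is $O(b^32^be^{-18b^2})$, which is summable in $b$. A sweep pulls each arm at most once, so bad sweeps contribute $O(1)$ expected regret.

**Good sweeps.** Fix a suboptimal arm $i$. Let $B$ be the first $b\geq 1$ with
$$\bar X_{i^*}(s_b)-\bar X_i(s_b)>\gamma_{b-1}.$$
The good sweeps form an initial segment. If one occurs after sweep $s_B$, then arm $i$ has been retired with a label at most $B$, because $D_{B,c}<\gamma_{B-1}$. The first $t$ rounds involve at most $t$ sweeps. So in those rounds, good sweeps pull $i$ at most $s_B+1+w_B\log t$ times.

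Let $b_0\ge2$ be least with $\gamma_{b_0-2}\le\Delta_i$. Then $\gamma_{b_0}>\Delta_i(1+\eta)^{-3}$. For $b\ge b_0$ we have $\Delta_i-e_b>\gamma_{b-1}$, so $E_b$ implies $B\le b$. Hence $\Pr(B>b)\le\eta4^{-b}$ for $b\geq b_0$, which gives
$$\mathbb Es_B\le s_{b_0}+\sum_bs_{b+1}4^{-b}=s_{b_0}+O(1)$$
and
$$\mathbb Ew_B\le w_{b_0}\Big(1+\eta\sum_{b\ge b_0}2^{b+1-b_0}4^{-b}\Big)\le(1+\eta)w_{b_0}\le\frac{(1+\eta)^8}{(1-\eta)^2}\cdot\frac2{\Delta_i^2}.$$
Multiply by $\Delta_i$ and sum over the suboptimal arms. $\square$

### A.5 PROOFS OF SECTION 8

*Proof of Theorem 8.1.*

**Part 1.** Let $F(\theta)$ be the optimal face of $P$. For $\theta'$ near $\theta$, the face $F(\theta')$ is a face of $F(\theta)$, so it equals $F(\theta)$ or has lower dimension. Thus the sets $Z_j=\{\dim F\ge\dim P+1-j\}$ are closed, and $F$ is locally constant on each layer. Vertices of $P$ belong to $\mathcal A$, so this is a layering with $\dim P+1$ layers.

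Conversely, take any layering and an interior $\theta$ with $\dim F(\theta)\ge1$. For each facet $G$ of $F(\theta)$, there is a direction $v_G$ with $F(\theta+xv_G)=G$ for all small $x>0$. The facets have no common point, so short segments from $\theta$ in these directions form a non-unanimous continuum. By Observation 2.6(2), we can raise the level while lowering $\dim F$ by at most one. Starting from $\theta=0$, we can do so $\dim P$ times.

**Part 2.** Distinct unit vectors have distinct unique optimal actions. Apply Remark 6.5.

**Part 3.** Let $O$ be the open set of unit vectors that have a unanimous neighborhood in the circle. At such a vector, the common action $a$ is the only optimal one. Indeed, a linear functional $\langle a-a',\cdot\rangle$ that is nonnegative on an open cone and vanishes at a point of it is zero. So the optimal action is constant on each component of $O$.

If $O$ is not dense, some arc has no unanimous subarc, and $\lambda=\infty$. If $O$ is dense, its complement in the circle is closed and totally disconnected. Let $Z_1=\{0\}$, let $Z_2$ consist of $0$ and the radii through this complement, and let $Z_3$ be the disc. A continuum in the second layer lies on one radius. A continuum in the third layer projects into one component of $O$. Both kinds are unanimous, so $\lambda\le3$.

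Now let $\mathcal A$ lie in the unit circle, so that the optimal actions for a unit vector are the nearest ones. If $\mathcal A$ contains an arc, the interior of that arc misses $O$. Otherwise, the complementary arcs of $\mathcal A$, with their midpoints removed, form a dense subset of the circle contained in $O$.

**Part 4.** For $\theta\ne0$, let $r(\theta)<n$ be the largest $r$ such that $\mathcal A^{(r)}$ contains an optimal action. Let $W(\theta)$ be the set of optimal actions in $\mathcal A^{(r(\theta))}$. Its affine dimension is at most $d-1$.

The points of $W(\theta)$ are isolated in $\mathcal A^{(r(\theta))}$. So $\mathcal A^{(r(\theta))}\setminus W(\theta)$ is compact, and it contains no optimal action for any $\theta'$ close to $\theta$. For such $\theta'$, either $r(\theta')<r(\theta)$, or $r(\theta')=r(\theta)$ and $W(\theta')$ is the set of maximizers of $\theta'$ on $W(\theta)$. In the latter case, $W(\theta')$ equals $W(\theta)$ or has lower affine dimension.

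Define $\kappa(\theta)=d\,r(\theta)+\dim W(\theta)$ for $\theta\neq0$, and $\kappa(0)=dn$. Then $\kappa$ is upper semicontinuous with values in $\{0,\dots,dn\}$, and only the origin has value $dn$. On each other level set, $W$ is locally constant. Hence the sets $Z_j=\{\kappa\ge dn+1-j\}$ form a $(dn+1)$-layering.

**Part 5: the action set.** Put $q=d-2$. Let $C=\{c_1,c_2,\dots\}\subset[0,1]$ be compact and at most countable. For each $j$, choose a set $U_j$ that is clopen in $C$, contains $c_j$ and excludes $c_1,\dots,c_{j-1}$. Let $\sigma_j\in(0,1]$ be its distance from $C\setminus U_j$, with $\sigma_j=1$ if $U_j=C$. Define
$$\psi_j(x)=\frac1j\sum_{i=1}^j\Big|x-\frac i{j+1}\Big|,\qquad f_c=\sum_{j:\,c\in U_j}\frac{2^{-j}\sigma_j^2}{2q}\,\psi_j,\qquad \phi_c(y)=\sum_{i=1}^qf_c(y_i).$$

Each $f_c$ is a finite sum, so $\phi_c$ is convex and is the maximum of its finitely many affine pieces. The function $f_{c_j}$ has a kink at $i/(j+1)$ for each $1\le i\le j$. Let
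$$\mathcal A=\big\{(2c,\ w,\ b-c^2):\ c\in C,\ \ y\mapsto\langle w,y\rangle+b\text{ is an affine piece of }\phi_c\big\}\subset\mathbb R^d.$$

We check that $\mathcal A$ is compact. Fix $c$, and let $J$ exceed every $j$ with $c\in U_j$. For $c'$ close to $c$, the two points lie in the same sets among $U_1,\dots,U_J$. Then each affine piece of $\phi_{c'}$ has coefficients within $2^{-J}$ of those of a piece of $\phi_c$. Since $C$ is compact and each fiber over $C$ is finite, $\mathcal A$ is compact.

The projection $\mathcal A\to C$ is continuous and finite-to-one, so it maps $\mathcal A^{(r)}$ into $C^{(r)}$. In particular, $C^{(n)}=\emptyset$ implies $\mathcal A^{(n)}=\emptyset$.

**Part 5: the optimal actions.** Consider the instances $\theta(c,y)=(c,y,1)/\sqrt d$ with $c\in C$ and $y\in(0,1)^q$. If $U_j$ separates $c$ from $c'$, then $\sigma_j\le|c-c'|$. Also $0\le\psi_j\le1$ on $[0,1]$. Therefore
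$$|\phi_c(y)-\phi_{c'}(y)|\le\tfrac12(c-c')^2.$$
At $\theta(c,y)$, the best action in the fiber over $c'$ has mean
$$\frac{c^2-(c-c')^2+\phi_{c'}(y)}{\sqrt d},$$
which is uniquely maximized at $c'=c$. So the optimal actions at $\theta(c,y)$ are exactly the pieces of $\phi_c$ that are active at $y$.

**Part 5: raising the level.** Take any layering. Call $(c,y)$ a *corner* if every $y_i$ is a kink of $f_c$.

If $y_i$ is a kink, a short segment through $y$ in direction $i$ is non-unanimous, because the active pieces at its two ends have different $i$-th slopes. By Observation 2.6(2), changing only $y_i$ can raise the level. Starting from a corner and doing this for $i=1,\dots,q$ raises the level by at least $q$, with $c$ unchanged.

Next, suppose that $c\in C^{(r+1)}$ and $y\in(0,1)^q$. There are points $c_j\in C^{(r)}$ arbitrarily close to $c$ with $j$ arbitrarily large, and the kinks of $f_{c_j}$ become dense in $[0,1]$. So there are corners $(c_j,y')$ with $c_j\in C^{(r)}$ arbitrarily close to $(c,y)$. We can move to one without lowering the level.

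If $C^{(n-1)}\ne\emptyset$, start from a corner over a point of $C^{(n-1)}$ and alternate these two steps. The level reaches at least $qn+1$. Choosing $C$ with $C^{(n-1)}\ne\emptyset=C^{(n)}$ proves the first assertion. Choosing $d=3$ and a countable compact $C$ with $C^{(n)}\ne\emptyset$ for every $n$ proves the second. $\square$
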